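# DENSITY DECONVOLUTION WITH CORRELATED GAUSSIAN ERRORS: AN ARITHMETIC FORMULA FOR THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent variables $X_j$ with unknown density $g$ are observed through $Z_j=X_j+\varepsilon_j$, where $\varepsilon$ is a stationary Gaussian sequence with variance $\sigma^2$. Weak dependence of the errors is known not to worsen the rates of estimation. We ask whether it can improve them. We compute the minimax $\mathbb L_2$-risk, with its exact constant on Sobolev classes and on super smooth classes of index less than 2, and with its exact power of $n$ when the index is 2. Below index 2, the role of $\sigma^2$ is taken by
$$\sigma_*^2=\max_{p\text{ prime}}\ \min\Big\{\operatorname{Var}\Big(\sum_j v_j\varepsilon_j\Big):\ v_j\in\{-1,0,1\},\ \ p\nmid\sum_j v_j\Big\}.$$
This number equals $\sigma^2$ for all AR(1) errors, but it can be an arbitrarily small fraction of $\sigma^2$ for ARMA errors. A single estimator attains these risks without knowing the smoothness of $g$. The improvement disappears if the $X_j$ are only assumed to be $\beta$-mixing.

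**Résumé**

Des variables indépendantes de densité inconnue sont observées avec un bruit additif gaussien stationnaire. La corrélation du bruit peut-elle faciliter l'estimation ? Nous calculons le risque minimax, qui dépend des variances des sommes signées d'erreurs et d'une condition de divisibilité. Un estimateur adaptatif atteint ce risque. Le gain disparaît si le signal est seulement supposé $\beta$-mélangeant.

**Keywords and Phrases.** Adaptive estimation. Correlated errors. Density deconvolution. Exact minimax constant. Hard-core process. Phase recovery.

## 1. Introduction

We wish to estimate the common density $g$ of variables $X_j$ from the observations
$$Z_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
when the errors form a stationary sequence, independent of the $X_j$ but serially dependent.

For independent errors the optimal rates go back to Carroll and Hall (1988) and Fan (1991). With super smooth errors the bias dominates and exact constants are available. Efromovich (1997) finds them for periodic Sobolev classes, and Butucea and Tsybakov (2008) for super smooth densities. Adaptive estimators are built by Pensky and Vidakovic (1999) and by Comte, Rozenholc and Taupin (2006).

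Dependent observations are studied by Masry (1991). Comte and Taupin (2003) allow both sequences to be absolutely regular, and show that a penalized projection estimator keeps the rates of the independent case. Comte, Dedecker and Taupin (2008) remove the mixing coefficients from the penalty when the errors are independent, and Kulik (2008) treats long memory. These works measure how much dependence the usual estimators can tolerate.

The lower bounds for independent data make those rates optimal over a family of error processes that contains white noise. They say nothing about one given dependent error process. This leaves the following question. *For a given law of the error sequence, is the rate dictated by its marginal density still the best one?* To our knowledge it has not been addressed.

We answer it for Gaussian errors with a positive Hölder continuous spectral density. In general the answer is no, and the correct risk is given by a discrete optimization over signed sums of errors. Consider for instance the damped cycle with covariances $\sigma^2r^{|k|}\cos(2\pi k/d)$. If the period $d$ is 1, 2, 3 or 4, the problem is asymptotically as hard as with white noise, however close $r$ is to 1. For every period $d\ge5$ the effective variance $\sigma_*^2$ tends to 0 as $r\to1$. For $d=6$ it equals $\sigma^2\min\{1,(1-r)(3+r)\}$. We also show that independence of the signal is what makes the gain possible.

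The proofs rest on three ingredients.

- Signed sums of observations give access to monomials in the Fourier transform of $g$, from which Bézout's identity recovers the phase. Joint characteristic functions are a familiar tool for identifying an unknown noise law; see Gassiat, Le Corff and Lehéricy (2022). Phases are also recovered from monomials in multi-reference alignment; see Bandeira, Niles-Weed and Rigollet (2020).
- Adaptation comes from choosing the smallest element of a confidence set, as in Donoho's (1995) account of soft thresholding.
- The lower bound reduces the experiment to a dilute lattice gas on a torus. We control it by a recursion on ratios of partition functions, a device of Shearer (1985); see also Scott and Sokal (2005).

Section 2 presents the model, the estimator and the rates. Section 3 states the results, first for independent and then for $\beta$-mixing $X_j$. Section 4 contains the proofs, which use four lemmas established in Section 5.

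## 2. Description of the problem

### 2.1. Model and Assumptions

We write $u^*(t)=\int e^{itx}u(x)dx$, and $\|\cdot\|$ for the norm of $\mathbb L_2(\mathbb R)$. The function $g_T$ is defined by $g_T^*=g^*\mathbb 1_{[-T,T]}$. For a stationary sequence $Y$, let $\beta_k(Y)$ be the total variation distance between the joint law of $(Y_j)_{j\le0}$ and $(Y_j)_{j\ge k}$ and the product of their laws. Assumption **A1** is always in force.

**A1** The sequences $(X_j)_{j\in\mathbb Z}$ and $(\varepsilon_j)_{j\in\mathbb Z}$ are strictly stationary and independent of each other, and $X_1$ has a density $g\in\mathbb L_2(\mathbb R)$.

**A2** The $X_j$ are independent.

**A2'** For a given $b>1$, we have $\beta_k(X)\le k^{-b}$ for all $k\ge1$.

**A3** The sequence $\varepsilon$ is centered Gaussian, with covariances $c_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ik\lambda}s(\lambda)d\lambda$, where $s$ is Hölder continuous and $0<s_-\le s\le s_+$. We set $\sigma^2=c_0$.

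**A3'** The coefficients $\beta_k(\varepsilon)$ decrease geometrically.

Gaussian ARMA sequences without roots on the unit circle satisfy both **A3** and **A3'**. We use the smoothness classes of Comte and Taupin (2003):
$$\mathcal S=\Big\{g\text{ density}:\ \int|g^*(t)|^2\Lambda(t)dt\le A\Big\},\qquad \Lambda(t)=(1+t^2)^\alpha e^{2\rho|t|^\nu}.$$
Here $A>0$, and either $\nu=\rho=0$ and $\alpha>0$, or $0<\nu\le2$, $\rho>0$ and $\alpha\ge0$. The constants $C,c$ below depend on neither $n$ nor $g$.

### 2.2. The patterns and the estimator

A *pattern* is a nonzero finitely supported sequence $v\in\{-1,0,1\}^{\mathbb Z}$. If it has $v_+$ entries equal to $1$ and $v_-$ entries equal to $-1$, its *size* is $|v|=v_++v_-$ and its *charge* is $q(v)=v_+-v_-$. We denote by $\mathbf e$ the pattern whose only nonzero entry is $v_1=1$.

A finite set $\mathcal W$ of patterns is *coprime* if its charges have greatest common divisor 1. In that case we put
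$$C_{\mathcal W}=1+2\min\Big\{\sum_{v\in\mathcal W}|m_v|:\ m_v\in\mathbb Z,\ \sum_{v\in\mathcal W}m_vq(v)=1\Big\}.$$

Let $f_v^*$ and $h_v^*$ be the characteristic functions of $\sum v_j\varepsilon_j$ and $\sum v_jZ_j$. Under **A2**,
$$h_v^*(t)=M_v(g^*(t))\,f_v^*(t),\qquad\text{where } M_v(u)=u^{v_+}\bar u^{\,v_-}=|u|^{|v|}e^{iq(v)\arg u}.\tag{1}$$

For $n\ge3$, let $\ell=\lceil\ln\ln n\rceil$ and $N=n-\ell+1$, and let $\mathcal V_n$ be the set of patterns supported in $\{1,\dots,\ell\}$. Fix $\mu\ge2$ and put $\kappa_n=(\ln n)^\mu/\sqrt n$. Define
$$\hat h_v^*(t)=\frac1N\sum_{k=0}^{N-1}\exp\Big(it\sum_jv_jZ_{j+k}\Big),$$
$$\mathcal C(t)=\big\{u\in\mathbb C:\ |u|\le1,\ \ |\hat h_v^*(t)-M_v(u)f_v^*(t)|\le\kappa_n\ \text{ for all }v\in\mathcal V_n\big\}.$$
The estimator $\tilde g$ is defined by
$$\tilde g^*(t)=\text{the point of the convex hull of }\mathcal C(t)\text{ closest to }0,\tag{2}$$
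with $\tilde g^*(t)=0$ if $|t|>n$ or if $\mathcal C(t)$ is empty. Since $\mathcal C(-t)$ is the conjugate of $\mathcal C(t)$, the function $\tilde g$ is real.

### 2.3. The aim of the study

Assume **A3** and put $Q(v)=\operatorname{Var}(\sum v_j\varepsilon_j)$. Then $f_v^*(t)=e^{-t^2Q(v)/2}$ and $Q(v)\ge s_-|v|$.

The following heuristic suggests the rate. Suppose that $|g^*(T)|$ is about $e^{-\rho T^\nu}$. By (1), $|h_v^*(T)|$ exceeds the sampling error $n^{-1/2}$ as long as $T^2Q(v)+2\rho T^\nu|v|\le\ln n$. If a prime $p$ divides the charges of all such patterns, they cannot distinguish $g^*(T)$ from $e^{2i\pi/p}g^*(T)$.

We therefore define, for $x\ge0$,
$$\Gamma(x)=\max_{p\text{ prime}}\ \min_{v:\,p\nmid q(v)}\{Q(v)+x|v|\}=\min_{\mathcal W\text{ coprime}}\ \max_{v\in\mathcal W}\{Q(v)+x|v|\},\qquad\sigma_*^2=\Gamma(0).\tag{3}$$
By Lemma 5.1, only the patterns in a fixed window $\{1,\dots,\ell_0\}$ matter, so all extrema are attained. The two expressions agree because $\mathcal W$ is coprime exactly when, for each prime $p$, it contains a pattern with $p\nmid q(v)$.

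The function $\Gamma$ is continuous and has finitely many affine pieces. In particular $\Gamma(x)=\sigma_*^2+k_*x$ near $0$, for some integer $k_*\ge1$. Moreover $s_-+x\le\Gamma(x)\le\sigma^2+x$, with equality on the right for white noise.

Let $T_n$ and $\bar T_n$ be the positive solutions of
$$T_n^2\,\Gamma(2\rho T_n^{\nu-2})=\ln n,\qquad\sigma^2\bar T_n^2+2\rho\bar T_n^\nu=\ln n.\tag{4}$$
Both left-hand sides are increasing, and both solutions are of order $\sqrt{\ln n}$. Set
$$\psi_n=\frac{A}{2\pi\Lambda(T_n)},\qquad\bar\psi_n=\frac{A}{2\pi\Lambda(\bar T_n)}.$$
Our aim is to prove that these are the minimax risks under **A2** and **A2'** respectively.

| | Independent $X_j$ | $\beta$-mixing $X_j$ |
|---|---|---|
| $\nu=0$ | $\frac A{2\pi}(\sigma_*^2/\ln n)^\alpha$ | $\frac A{2\pi}(\sigma^2/\ln n)^\alpha$ |
| $0<\nu<2$ | $\frac A{2\pi}T^{-2\alpha}e^{-2\rho T^\nu}$, where $\sigma_*^2T^2+2k_*\rho T^\nu=\ln n$ | $\frac A{2\pi}T^{-2\alpha}e^{-2\rho T^\nu}$, where $\sigma^2T^2+2\rho T^\nu=\ln n$ |
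| $\nu=2$ | $n^{-2\rho/\Gamma(2\rho)}$ | $n^{-2\rho/(\sigma^2+2\rho)}$ |

Table 1. Minimax risks under **A3**. The first two rows are asymptotic equivalents. The last row holds up to powers of $\ln n$.

## 3. The results

### 3.1. The independent framework

We begin with a non-asymptotic bound that does not require Gaussian errors.

**Theorem 3.1.** *Assume **A2**, and **A3** or **A3'**. Then*
$$\mathbb E\|\tilde g-g\|^2\le\inf_{T,\mathcal W}\Big[\|g-g_T\|^2+\frac{C_{\mathcal W}^2}{2\pi}\int_{-T}^T\max_{v\in\mathcal W}\Big(\frac{2\kappa_n}{|f_v^*(t)|}\Big)^{2/|v|}dt\Big]+\frac Cn,\tag{5}$$
*where the infimum is over $0<T\le n$ and coprime sets $\mathcal W\subset\mathcal V_n$, and $C$ depends only on the law of $\varepsilon$.*

The choice $\mathcal W=\{\mathbf e\}$ gives the usual variance term, up to a logarithmic factor. Our main result shows that, for Gaussian errors, the best choice of $\mathcal W$ cannot be beaten.

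**Theorem 3.2.** *Assume **A2** and **A3**. Let $\mathcal R_n=\inf_{\hat g}\sup_{g\in\mathcal S}\mathbb E\|\hat g-g\|^2$, where $\hat g$ ranges over all estimators, possibly depending on $\mathcal S$ and on the law of $\varepsilon$.*

1) *If $0\le\nu<2$, then both $\mathcal R_n$ and $\sup_{g\in\mathcal S}\mathbb E\|\tilde g-g\|^2$ equal $(1+o(1))\psi_n$.*

2) *If $\nu=2$, then for large $n$ both lie between $(\ln n)^{-C}\psi_n$ and $(\ln n)^C\psi_n$.*

For white noise, $\alpha=0$ and $0<\nu<2$, this gives back the $\mathbb L_2$ constant of Butucea and Tsybakov (2008).

Under a mild tail condition it is enough to know the marginal law of the errors.

**Corollary 3.1.** *Theorem 3.2 remains true when $\mathcal S$ is replaced by $\{g\in\mathcal S:\int x^2g^2(x)dx\le\ln n\}$ and $\tilde g$ by the estimator of Section 4.4, which uses only the data and $\sigma^2$.*

If $\sigma_*=\sigma$, then $\Gamma(x)=\sigma^2+x$ for all $x$, and correlation brings nothing. If $\sigma_*<\sigma$, it improves the constant for $\nu=0$, the rate for $0<\nu<2$, and the power of $n$ for $\nu=2$ and small $\rho$. Both cases occur.

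**Proposition 3.1.** *Assume **A3**.*

1) *If $s\ge\sigma^2/3$, or if $c_k=\sigma^2\mathbb E(\xi_0\xi_k)$ for a stationary sequence $\xi$ with values $\pm1$, then $\sigma_*=\sigma$.*

2) *Let $c_k=\sigma^2r^{|k|}\cos(k\omega)$ with $0<r<1$ and $0\le\omega\le\pi$. If $\omega\in\{0,\pi/2,2\pi/3,\pi\}$, then $\sigma_*=\sigma$ for all $r$. For every other $\omega$, $\sigma_*\to0$ as $r\to1$.*

3) *If $\omega=\pi/3$ in 2), then $\Gamma(x)=\min\{\sigma^2+x,\ (1-r)(3+r)\sigma^2+3x\}$.*

4) *Let $c_k=r^{|k|}\{72\cos(k\pi/3)+9\cos(2k\pi/3)+4(-1)^k\}$, so that $\sigma^2=85$. Then $\sigma_*^2\to36$ as $r\to1$, whereas $Q(v)\ge72$ for every pattern of charge $\pm1$.*

**Remark 3.1.** In case 3), take $r=0.95$, $\nu=2$ and $\rho=\sigma^2/20$. The exponent of $n$ is $-1/11$ for independent errors. It is below $-1/5$ for these geometrically mixing errors, which have the same marginal law. Case 4) shows that the primes in (3) are needed: patterns of charges 2 and 3 together do strictly better than any pattern of charge 1.

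**Remark 3.2.** The phenomenon also occurs for ordinary smooth errors. Let $\varepsilon_j=\xi_j+\xi_{j-1}-\xi_{j-3}-\xi_{j-4}$, with independent standard Laplace variables $\xi_j$. The marginal characteristic function is $(1+t^2)^{-4}$, so the usual Sobolev rate is $n^{-2\alpha/(2\alpha+17)}$. However, $\varepsilon_j-\varepsilon_{j-1}+\varepsilon_{j-2}=\xi_j-\xi_{j-6}$. With $\mathcal W=\{(1,-1,1)\}$, the bracket in (5) is $O(T^{-2\alpha}+\kappa_n^{2/3}T^{11/3})$. This gives the rate $n^{-2\alpha/(6\alpha+11)}$ up to logarithms, which is faster for $\alpha<3/2$. We do not prove lower bounds for non-Gaussian errors.

### 3.2. The β-mixing framework

We now let the signal be dependent as well, as Comte and Taupin (2003) do. Their projection estimator with cut-off $T$ is given by
$$\hat g_T^*(t)=\mathbb 1_{[-T,T]}(t)\,e^{\sigma^2t^2/2}\,\frac1n\sum_{j=1}^ne^{itZ_j}.$$

**Theorem 3.3.** *Fix an error law satisfying **A3**. Let $\bar{\mathcal R}_n$ be the minimax risk over all laws of $X$ satisfying **A2'** with $g\in\mathcal S$. If $\nu<2$, then $\bar{\mathcal R}_n=(1+o(1))\bar\psi_n$. If $\nu=2$, then $(\ln n)^{-C}\bar\psi_n\le\bar{\mathcal R}_n\le(\ln n)^C\bar\psi_n$ for large $n$. The upper bounds are attained by $\hat g_T$ for a suitable $T$.*

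**Remark 3.3.** In this larger model the usual risk is thus optimal for each fixed error process satisfying **A3**. This holds for every $b>1$, however large.

## 4. Proofs

We use the following immediate fact, for $T_n$ and for $\bar T_n$.

**(F)** If $T^2=T_n^2+O(\ln T_n)$, then $\Lambda(T)/\Lambda(T_n)$ tends to 1 when $\nu<2$, and lies between $(\ln n)^{-C}$ and $(\ln n)^C$ when $\nu=2$. When $\nu=0$ it is enough that $T/T_n\to1$.

### 4.1. Proof of Theorem 3.1

For $|t|\le n$, let
$$\Omega_t=\Big\{\max_{v\in\mathcal V_n}|\hat h_v^*(t)-h_v^*(t)|\le(\ln n)^2/\sqrt n\Big\}.$$
By Lemma 5.3, $\mathbb P(\Omega_t^c)\le Cn^{-2}$. On $\Omega_t$, identity (1) gives
$$g^*(t)\in\mathcal C(t),\qquad|M_v(u)-M_v(g^*(t))|\,|f_v^*(t)|\le2\kappa_n\quad\text{for }u\in\mathcal C(t),\ v\in\mathcal V_n.\tag{6}$$

Put $d(t)=\max_{v\in\mathcal W}(2\kappa_n/|f_v^*(t)|)^{1/|v|}$. By Lemma 5.2, the set $\mathcal C(t)$ lies in the disc of center $g^*(t)$ and radius $C_{\mathcal W}d(t)$. So does its convex hull. The projection onto this hull is a contraction that fixes $g^*(t)$ and sends $0$ to $\tilde g^*(t)$. Hence, on $\Omega_t$,
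$$|\tilde g^*(t)-g^*(t)|\le\min\{|g^*(t)|,\ C_{\mathcal W}d(t)\}.$$
Outside $\Omega_t$ the error is at most 2, and for $|t|>n$ it equals $|g^*(t)|$. Plancherel's formula and Fubini's theorem give (5). ∎

### 4.2. Proof of Theorem 3.2: the upper bound

By (3), (4) and Lemma 5.1, there is a coprime set $\mathcal W$ of patterns supported in $\{1,\dots,\ell_0\}$ such that
$$T_n^2Q(v)+2\rho T_n^\nu|v|\le\ln n\qquad\text{for all }v\in\mathcal W.$$
There are finitely many such sets, so $C_{\mathcal W}$ is bounded. Also $\mathcal W\subset\mathcal V_n$ for large $n$.

Take $T^2=T_n^2-(K/s_-)\ln T_n$. Since $Q(v)\ge s_-|v|$, for $|t|\le T$ and $v\in\mathcal W$ we have
$$\Big(\frac{2\kappa_n}{f_v^*(t)}\Big)^2\le4\kappa_n^2e^{T^2Q(v)}\le4(\ln n)^{2\mu}\big(T_n^{-K}e^{-2\rho T_n^\nu}\big)^{|v|}.$$
The integral in (5) is therefore at most $8(\ln n)^{2\mu}T_n^{1-K}e^{-2\rho T_n^\nu}$, which is $o(\psi_n)$ for a large enough constant $K$. Next, $1/n=o(\psi_n)$ because $2\rho T_n^\nu\le\ln n-s_-T_n^2$. Finally $\|g-g_T\|^2\le A/(2\pi\Lambda(T))$, and (F) concludes. ∎

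### 4.3. Proof of Theorem 3.2: the lower bound

Throughout, $n$ is large. Let $p$ be a prime attaining the maximum in (3) at $x=2\rho T_n^{\nu-2}$. Then
$$T_n^2Q(v)+2\rho T_n^\nu|v|\ge\ln n\qquad\text{whenever }p\nmid q(v).\tag{7}$$
All primes larger than $\ell_0$ give the same minimum, so we may keep $p$ bounded in $n$.

**Step 1. The parameters.** Fix $0<A'<A$ and $b>1$; the value of $b$ matters only in Section 4.6. Let $\gamma\in(0,1)$ be a Hölder exponent of $s$. The Fejér mean $s_L$ is a trigonometric polynomial of degree at most $L$, and $\|s-s_L\|_\infty\le CL^{-\gamma}$.

Put $\eta=T_n^{-\chi}$. Here $\chi=3$ if $\nu>0$. If $\nu=0$, we choose $\chi\in(0,3]$ with $\chi\{1/2+(b+2)/\gamma\}<2\alpha$. Take an integer $1\le L\le C\eta^{-1/\gamma}$ with $\|s-s_L\|_\infty\le\eta$, and a constant $K>\chi(1/2+2/\gamma)$. Define
$$\tau=\frac{s_+}{\sqrt\eta},\qquad T^2=\frac{s_-T_n^2+K\ln T_n}{s_--3\eta},\qquad\theta^2=\frac{2A'\tau}{\sqrt\pi\,\Lambda(T)},\qquad\zeta^2=A\tau T_n^{-K}.$$
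Then $T\ge T_n$, fact (F) applies to $T$, and
$$\tau\to\infty,\qquad L\zeta\to0,\qquad L^{b+2}\theta^2\to0.\tag{8}$$

**Step 2. The hypotheses.** Let $\varphi$ be the $\mathcal N(0,\tau^2)$ density. For $0\le k<p$, put $\omega_k=\pi/2+2\pi k/p$ and
$$g^{(k)}(x)=d_k^{-1}\varphi(x)\{1+\theta\cos(Tx+\omega_k)\},\qquad d_k=1+\theta e^{-\tau^2T^2/2}\cos\omega_k.$$
These are densities. Since $\tau^2T^2/\ln n\to\infty$, we have $|d_k-1|\le\theta n^{-2}$.

We check that they belong to $\mathcal S$. First,
$$d_k\,g^{(k)*}(t)=e^{-\tau^2t^2/2}+\frac\theta2\Big(e^{i\omega_k}e^{-\tau^2(t+T)^2/2}+e^{-i\omega_k}e^{-\tau^2(t-T)^2/2}\Big).$$
We have $\int e^{-\tau^2t^2}\Lambda(t)dt\to0$. This controls the first term, and also the cross product of the last two.

Next, $\Lambda(T+u)\le\Lambda(T)e^{C(m|u|+u^2)}$, where $m=1$ if $\nu=0$ and $m=T$ if $\nu>0$. In both cases $\tau/m\to\infty$, so
$$\int e^{-\tau^2u^2}\Lambda(T+u)du\le(1+o(1))\sqrt\pi\,\Lambda(T)/\tau.$$
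Minkowski's inequality now gives $\int|g^{(k)*}|^2\Lambda\le A'+o(1)\le A$.

We also need the hypotheses to be well separated. In $\mathbb L_2$,
$$g^{(k)}=\varphi+\theta\varphi\cos(T\cdot+\omega_k)+o(\theta\|\varphi\|).$$
The $p$ cosines sum to zero, and $\|\varphi\cos(T\cdot+\omega_k)\|^2\sim\|\varphi\|^2/2=1/(4\sqrt\pi\tau)$. Hence
$$\inf_{u\in\mathbb L_2}\frac1p\sum_k\|u-g^{(k)}\|^2=(1+o(1))\frac{\theta^2}{4\sqrt\pi\tau}=(1+o(1))\frac{A'}{2\pi\Lambda(T)}.\tag{9}$$

**Step 3. Reduction to a torus.** Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. Given an array $a$ indexed by $v\in\{-1,0,1\}^n$, let $P_a$ be the convolution of $\mathcal N(0,\Sigma)$ with the measure
$$\prod_{j=1}^n\varphi(x_j)\ \sum_va(v)e^{iT\langle v,x\rangle}\,dx.$$

Let $P_\circ$ be the law of $Z=(Z_1,\dots,Z_n)$ when the $X_j$ are independent with density $\varphi$. In that case the law of $X$ given $Z$ is $\mathcal N(m(Z),\Sigma_\tau)$, where
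$$\Sigma_\tau=\Sigma-\Sigma^2(\Sigma+\tau^2I)^{-1},\qquad\Sigma-\eta I\le\Sigma_\tau\le s_+I,\qquad m(Z)\sim\mathcal N(0,\tau^2I-\Sigma_\tau).$$
Taking conditional expectations gives $dP_a/dP_\circ=F_a(Tm(Z))$, with
$$F_a(y)=\sum_va(v)e^{-T^2\langle v,\Sigma_\tau v\rangle/2}e^{i\langle v,y\rangle}.$$

We view $F_a$ as a function on $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, equipped with the uniform probability. The covariance of $Tm(Z)$ dominates $T^2(\tau^2-s_+)I$. Its law on $\mathbb T^n$ is thus a convolution in which one factor is a product of wrapped normal laws. Its density is therefore at most
$$\Big(\sum_{j\in\mathbb Z}e^{-j^2T^2(\tau^2-s_+)/2}\Big)^n\le2.$$

Let $\Sigma'$ be the Toeplitz matrix of $s_L-2\eta$, and put $Q'(v)=\langle v,\Sigma'v\rangle$. The entries of $\Sigma'$ vanish at distance greater than $L$ from the diagonal, and
$$\Sigma-3\eta I\le\Sigma'\le\Sigma-\eta I\le\Sigma_\tau.$$
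So $F_a$ is the convolution of
$$G_a(y)=\sum_va(v)e^{-T^2Q'(v)/2}e^{i\langle v,y\rangle}$$
with the wrapped law $\mathcal N(0,T^2(\Sigma_\tau-\Sigma'))$. Convolution with a probability contracts the $\mathbb L_1$ norm. Hence, for any two arrays,
$$\|P_a-P_{a'}\|_1\le2\,\|G_a-G_{a'}\|_{\mathbb L_1(\mathbb T^n)}.\tag{10}$$

**Step 4. The hypotheses cannot be distinguished.** Expanding the product of the marginal densities shows that the law of $Z$ under $g^{(k)}$ is $P_k=d_k^{-n}P_{a_k}$, where
$$a_k(v)=(\theta/2)^{|v|}e^{iq(v)\omega_k}.$$
Put $w_k(v)=a_k(v)e^{-T^2Q'(v)/2}$. Since $\Sigma'$ is banded, $w_k$ is $L$-multiplicative in the sense of Lemma 5.4.

By the definition of $T$,
$$T^2Q'(v)\ge T_n^2Q(v)+\{(T^2-T_n^2)s_--3\eta T^2\}|v|=T_n^2Q(v)+K|v|\ln T_n.$$
Also $(\theta/2)^2\le A\tau e^{-2\rho T_n^\nu}$. Therefore
$$|w_k(v)|^2\le\zeta^{2|v|}\exp\{-T_n^2Q(v)-2\rho T_n^\nu|v|\}.\tag{11}$$

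If $p$ divides $q(v)$, then $w_k(v)=w_0(v)$. Otherwise (7) applies. In all cases,
$$|w_k(v)|\le\zeta^{|v|},\qquad|w_k(v)-w_0(v)|\le2n^{-1/2}\zeta^{|v|}.\tag{12}$$
Lemma 5.4 and (10) give $\|P_{a_k}-P_{a_0}\|_1\le128\zeta$. Since $d_k^n\to1$ and $p$ is bounded, the measure $\min_kP_k$ has total mass $1-o(1)$.

For any estimator $\hat g$, relation (9) then yields
$$\max_k\mathbb E_k\|\hat g-g^{(k)}\|^2\ge\int\frac1p\sum_k\|\hat g-g^{(k)}\|^2\,d\big(\min_kP_k\big)\ge(1+o(1))\frac{A'}{2\pi\Lambda(T)}.$$
Apply (F) and, if $\nu<2$, let $A'$ increase to $A$. ∎

### 4.4. Proof of Corollary 3.1

The hypotheses of Section 4.3 satisfy $\int x^2(g^{(k)})^2=O(\tau)=O((\ln n)^{3/4})$. The lower bound is therefore unchanged.

For the upper bound, take $\mu=7$ and $t_0=(\ln n)^{-2}$. For $1\le k<\ell$, let $v^{(k)}$ be the pattern with entry $1$ at site $1$ and entry $-1$ at site $k+1$. Put $\hat c_0=\sigma^2$ and
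$$\hat c_k=t_0^{-2}\ln\big(|\hat h^*_{v^{(k)}}(t_0)|/|\hat h^*_{\mathbf e}(t_0)|^2\big),\qquad\hat Q(v)=\sum_{j,l}v_jv_l\,\hat c_{|j-l|},$$
with $\hat c_k=0$ if the logarithm is undefined. The estimator is (2) with $e^{-t^2\hat Q(v)/2}$ in place of $f_v^*(t)$.

The Cauchy–Schwarz inequality gives $\mathbb P(|X_1|>M)\le(2\ln n/M)^{1/2}$. With $M=(\ln n)^{3/2}$, we obtain, uniformly on the class,
$$|1-g^*(t_0)|\le t_0M+2\,\mathbb P(|X_1|>M)\to0.$$
So $h^*_{v^{(k)}}(t_0)$ and $|h^*_{\mathbf e}(t_0)|^2$ tend to 1. By (1), their ratio is $e^{t_0^2c_k}$.

On $\Omega_{t_0}$ it follows that $|\hat Q(v)-Q(v)|\le C\ell^2(\ln n)^6/\sqrt n=o(\kappa_n)$ for all $v\in\mathcal V_n$. Since $Q(v)\ge s_-$,
$$\sup_t|e^{-t^2\hat Q(v)/2}-f_v^*(t)|=o(\kappa_n).$$
As $(\ln n)^2/\sqrt n$ is also $o(\kappa_n)$, property (6) holds on $\Omega_t\cap\Omega_{t_0}$ for large $n$. The rest of Sections 4.1 and 4.2 applies unchanged. ∎

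### 4.5. Proof of Proposition 3.1

**1)** Take $p=2$. A pattern of odd charge has size 1 or size at least 3. This settles the case $s\ge\sigma^2/3$. In the second case, $\sum v_j\xi_j$ is an odd integer, so $Q(v)\ge\sigma^2$. This is a classical inequality for covariances of $\pm1$ variables; see Emery and Lantuéjoul (2026) and the references there.

**2)** Write $v(y)=\sum v_jy^j$, so that $v(1)=q(v)$, and let $z=e^{i\omega}$. Cut each bond of $\mathbb Z$ independently with probability $1-r$. Let $v_I$ denote the restrictions of $v$ to the resulting intervals $I$. Two sites at distance $k$ lie in the same interval with probability $r^k$. Hence
$$Q(v)=\sigma^2\,\mathbb E\sum_I|v_I(z)|^2.\tag{13}$$

Suppose that $z\in\{1,i,-1\}$ and $p=2$, or that $z=e^{2i\pi/3}$ and $p=3$. There is a ring homomorphism $\mathbb Z[z]\to\mathbb Z/p\mathbb Z$ sending $z$ to 1, and nonzero elements of $\mathbb Z[z]$ have modulus at least 1. So every integer Laurent polynomial $u$ satisfies
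$$p\nmid u(1)\ \Longrightarrow\ |u(z)|\ge1.\tag{14}$$
If $p\nmid q(v)$, then $p\nmid v_I(1)$ for some $I$. By (13) and (14), $Q(v)\ge\sigma^2$.

For any other $\omega$, the order of $z$ is at least 5 or is infinite. Thus $0<\cos(m\omega)<1$ for some integer $m\geq1$. The polynomial $(1-y^m+y^{2m})^d$ equals 1 at $y=1$. Its modulus at $z$ is $|2\cos(m\omega)-1|^d$, which tends to 0 as $d\to\infty$.

Write this polynomial as a sum of $3^d$ signed monomials. The powers of $z$ return arbitrarily close to 1. We can therefore make the exponents distinct while changing the value at $z$ as little as we wish. This gives patterns of charge 1 with $|v(z)|$ arbitrarily small. For each of them, $\sigma_*^2\le Q(v)\to\sigma^2|v(z)|^2$ as $r\to1$.

**3)** The patterns $\mathbf e$ and $(1,-1,1)$ have charge 1, and $Q(1,-1,1)=(1-r)(3+r)\sigma^2$. This gives the upper bound.

For the lower bound take $p=2$. It suffices to show that $Q(v)\ge\sigma^2\min\{1,(1-r)(3+r)\}$ when $|v|\ge3$ is odd. Nonzero elements of $\mathbb Z[e^{i\pi/3}]$ again have modulus at least 1. If $v(z)\ne0$, then some $v_I(z)$ is nonzero, and $Q(v)\ge\sigma^2$.

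Suppose that $v(z)=0$. Cutting a bond $(j,j+1)$ with $\sum_{l\le j}v_lz^l\ne0$ forces at least two nonzero terms in (13), one on each side.

If $|v|=3$, the bonds following the first two points of the support are of this kind, and cutting both gives three nonzero terms. Hence
$$Q(v)/\sigma^2\ge4r(1-r)+3(1-r)^2=(1-r)(3+r).$$

If $|v|\ge5$, there are at least three such bonds. Indeed, along the support, the first and the penultimate partial sums are nonzero, and so is the second or the third. Hence $Q(v)/\sigma^2\ge2(1-r^3)$. This is at least 1 for $r\le1/2$, and at least $(1-r)(3+r)$ for $r\ge1/2$.

**4)** By (13), $Q(v)=\mathbb E\sum_I\{Q_2(v_I)+Q_3(v_I)\}$, where
$$Q_2(v)=36|v(e^{i\pi/3})|^2+4v(-1)^2,\qquad Q_3(v)=36|v(e^{i\pi/3})|^2+9|v(e^{2i\pi/3})|^2.$$
We claim that $Q_p(v)\ge36$ whenever $p\nmid q(v)$, for $p=2,3$. This is clear if $v(e^{i\pi/3})\ne0$. Otherwise $v(y)=(1-y+y^2)u(y)$, where $u$ has integer coefficients and $u(1)=q(v)$. Then $v(-1)=3u(-1)$ and $|v(e^{2i\pi/3})|=2|u(e^{2i\pi/3})|$, and (14) proves the claim.

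It follows that $\sigma_*^2\ge36$, and that $Q(v)\ge72$ when $q(v)=\pm1$. Finally, the patterns $1+y^3$ and $1+y^2+y^4$ form a coprime set, and both have $Q(v)\to36$ as $r\to1$. ∎

### 4.6. Proof of Theorem 3.3

**Upper bound.** Given $X$, the Gaussian Poincaré inequality bounds the variance of $n^{-1}\sum e^{itZ_j}$ by $s_+t^2/n$. The variance of its conditional mean is at most $C/n$, because $|\operatorname{Cov}(e^{itX_0},e^{itX_k})|\le2\beta_k(X)$ and $b>1$. For $T\ge1$ we obtain
$$\mathbb E\|\hat g_T-g\|^2\le\frac A{2\pi\Lambda(T)}+\frac{CT^3e^{\sigma^2T^2}}n.$$
Take $T^2=\bar T_n^2-K\ln\bar T_n$. For large $K$ the last term is $o(\bar\psi_n)$, and (F) concludes.

**Lower bound.** Repeat Steps 1 to 3 of Section 4.3, with $\bar T_n$ in place of $T_n$ and with $p=2$. Then $d_k=1$ and $g^{(k)}=\varphi\,(1+u_k)$, where $u_k(x)=\mp\theta\sin(Tx)$. We keep these marginals and change the joint law, following Shearer's (1985) construction.

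Call a set of integers *sparse* if any two of its points are more than $L$ apart. For finite $I\subset\mathbb Z$, put
$$H_I(x)=\sum_{S\subset I\text{ sparse}}\ \prod_{j\in S}u_k(x_j).$$
For $I=\{1,\dots,n\}$, this is the trigonometric polynomial in $Tx$ with coefficients $\bar a_k(v)=a_k(v)\mathbb 1\{\operatorname{supp}v\text{ is sparse}\}$. The array $\bar a_k$ is $L$-multiplicative, and $L\theta\to0$. Apply Lemma 5.4 with $\theta/2$ in place of $\zeta$, and also after reversing time. It shows that $H_I>0$ for every interval $I$, and that removing an endpoint of $I$ multiplies $H_I$ by at most $(1-1/(2L))^{-1}$.

Since $\int\varphi u_k=0$, the functions $H_I\prod_{j\in I}\varphi(x_j)$ form a consistent, shift invariant family of densities. They define a stationary sequence $X$ with marginal density $g^{(k)}$. If $I$ and $I'$ are more than $L$ apart, then $H_{I\cup I'}=H_IH_{I'}$. So $\beta_j(X)=0$ for $j>L$.

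For the smaller lags, sort the pairs of sparse sets whose union is not sparse according to their two closest points. This gives
$$H_{[-m,0]}H_{[1,m]}-H_{[-m,m]}=\sum_{j\le0<l,\ l-j\le L}u_k(x_j)u_k(x_l)\,H_{[-m,j-L-1]}\,H_{[l+L+1,m]}$$
for $m>2L$. Each interval on the right is obtained by removing at most $2L$ points from $[-m,0]$ or $[1,m]$. This multiplies $H$ by at most 4. The right-hand side is thus at most $16L^2\theta^2H_{[-m,0]}H_{[1,m]}$ in modulus. Letting $m\to\infty$ and using (8), we get
$$\beta_j(X)\le\beta_1(X)\le8L^2\theta^2\le L^{-b}\le j^{-b}\qquad\text{for }1\le j\le L.$$
So **A2'** holds.

The law of $Z$ is now $P_{\bar a_k}$. Put $\bar w_k(v)=\bar a_k(v)e^{-T^2Q'(v)/2}$, which is $L$-multiplicative. If the support of $v$ is sparse, then $Q'(v)=|v|Q'(\mathbf e)$. By (11) applied to $\mathbf e$, and by the definition of $\bar T_n$,
$$|\bar w_k(v)|\le|w_k(\mathbf e)|^{|v|}\le(\zeta/\sqrt n)^{|v|}.$$
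Thus (12) holds for $\bar w_k$, and the end of Step 4 applies. ∎

## 5. Appendix

**Lemma 5.1.** *Under **A3** there is an integer $\ell_0$ with the following property. For every prime $p$ and every pattern $v$ with $p\nmid q(v)$, some pattern $v'$ supported in $\{1,\dots,\ell_0\}$ satisfies $p\nmid q(v')$, $Q(v')\le Q(v)$ and $|v'|\le|v|$.*

**Proof of Lemma 5.1.** Let $J=\lceil\sigma^2/s_-\rceil$. If $|v|\ge J$, take $v'=\mathbf e$. Assume now that $|v|<J$. Since $c_k\to0$, there is an integer $D\ge1$ with $2J^2\sup_{k>D}|c_k|\le s_-$.

Suppose that two consecutive points of the support of $v$ are more than $D$ apart, and split $v$ there. One of the two parts, say $v'$, has charge not divisible by $p$. The other part has variance at least $s_-$, so
$$Q(v)\ge Q(v')+s_--2J^2\sup_{k>D}|c_k|\ge Q(v').$$
Repeat until no such gap remains, then translate. This proves the claim with $\ell_0=JD$. ∎

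**Lemma 5.2.** *Let $\mathcal W$ be coprime and $d>0$. If $u,u'\in\mathbb C$ satisfy $|M_v(u)-M_v(u')|\le d^{|v|}$ for all $v\in\mathcal W$, then $|u-u'|\le C_{\mathcal W}d$.*

**Proof of Lemma 5.2.** We may assume that $|u|\ge|u'|$. We may also assume that $|u|>d$, since $C_{\mathcal W}\ge3$. Write $u'=u\lambda e^{i\phi}$ with $0\le\lambda\le1$, and put $\delta=d/|u|<1$. The hypothesis gives
$$|1-\lambda^{|v|}e^{iq(v)\phi}|\le\delta^{|v|}\le\delta.$$
Hence $1-\lambda\le1-\lambda^{|v|}\le\delta$ and $|1-e^{iq(v)\phi}|\le2\delta$. If $\sum m_vq(v)=1$, it follows that $|1-e^{i\phi}|\le2\delta\sum|m_v|$. Therefore $|1-\lambda e^{i\phi}|\le C_{\mathcal W}\delta$. ∎

**Lemma 5.3.** *Assume **A2**, and **A3** or **A3'**. Then $\sup_t\mathbb P(\Omega_t^c)\le Cn^{-2}$, where $C$ depends only on the law of $\varepsilon$.*

**Proof of Lemma 5.3.** Put $x=(\ln n)^2/\sqrt n$. Since $\operatorname{card}\mathcal V_n\le3^\ell$, a bound $Cn^{-3}$ for each $v$ is enough. The concentration inequalities below are the standard ones (see Boucheron, Lugosi and Massart (2013)), applied to real and imaginary parts.

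• *Under **A3'**.* The summands of $\hat h_v^*(t)$ form a stationary sequence whose $\beta$-coefficient at lag $m\ge\ell$ is at most $\beta_{m-\ell+1}(\varepsilon)$. Choose $m=O(\ln n)$ so that this is at most $n^{-4}$. Split the summands according to their index modulo $m$. Each group is within total variation $Nm^{-1}n^{-4}$ of an independent sample. Hoeffding's inequality bounds the probability in question by $n^{-3}+4m\exp(-cnx^2/m)$.

• *Under **A3**.* Write $\varepsilon=\varepsilon'+\varepsilon''$ with independent Gaussian terms, where $\varepsilon''$ is white with variance $s_-$. Given $\varepsilon'$, the statistic $\hat h_v^*(t)$ is a function of the $n$ independent variables $X_j+\varepsilon_j''$. Each of them changes it by at most $2\ell/N$. By the bounded differences inequality, it is within $x/2$ of its conditional mean, except with probability $4\exp(-cnx^2/\ell^2)$.

That conditional mean is
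$$M_v(g^*(t))\,e^{-s_-|v|t^2/2}\,\frac1N\sum_k\exp\Big(it\sum_jv_j\varepsilon'_{j+k}\Big).$$
Its partial derivatives in $\varepsilon'$ are at most $\ell|t|e^{-s_-t^2/2}/N\le C\ell/n$ in modulus. It is therefore $C\ell/\sqrt n$-Lipschitz, uniformly in $t$. The covariance of $\varepsilon'$ is at most $s_+I$, so Gaussian concentration gives a second bound of the same form. ∎

For the last lemma, call $w:\{-1,0,1\}^n\to\mathbb C$ *$L$-multiplicative* if $w(0)=1$, $w(-v)=\overline{w(v)}$, and
$$w(v+v')=w(v)w(v')\qquad\text{whenever }\min\operatorname{supp}v'>L+\max\operatorname{supp}v.$$
For $y\in\mathbb T^n$, put $G_j(y)=\sum_{\operatorname{supp}v\subset[1,j]}w(v)e^{i\langle v,y\rangle}$, with $G_j=1$ for $j\le0$.

**Lemma 5.4.** *Let $w$ be $L$-multiplicative, with $|w(v)|\le\zeta^{|v|}$ and $L\zeta\le1/32$.*

1) *Each $G_j$ is a positive probability density on $\mathbb T^n$, and $R_j=G_j/G_{j-1}$ satisfies $|R_j-1|\le1/(2L)$.*

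2) *If $w'$ satisfies the same assumptions and $|w(v)-w'(v)|\le\delta\zeta^{|v|}$ for all $v$, then*
$$\|G_n-G_n'\|_{\mathbb L_1(\mathbb T^n)}\le32\sqrt n\,\delta\zeta.$$

**Proof of Lemma 5.4.** Call a pattern a *cluster* if consecutive points of its support are at most $L$ apart. At most $2(2L)^{k-1}$ clusters of size $k$ end at a given site $j$.

Every pattern ending at $j$ splits uniquely into a cluster $u$ ending at $j$, with first site $m(u)$, and a possibly zero remainder supported in $[1,m(u)-L-1]$. Hence
$$G_j=G_{j-1}+\sum_uw(u)e^{i\langle u,y\rangle}G_{m(u)-L-1}.$$
We argue by induction on $j$. Dividing by $G_{j-1}$ gives
$$R_j=1+\sum_uw(u)e^{i\langle u,y\rangle}\prod_{l=m(u)-L}^{j-1}R_l^{-1}.\tag{15}$$
The product has at most $L|u|$ factors, and $(1-1/(2L))^L\ge1/2$. It is therefore at most $2^{|u|}$. Thus
$$|R_j-1|\le\sum_{k\ge1}2(2L)^{k-1}(2\zeta)^k\le8\zeta\le1/(2L).$$
As $G_j$ is real, it is positive. Integrating $G_j$ in $y_j$ gives $G_{j-1}$. So $G_j$ is a density, and $R_j$ is the conditional density of $y_j$ given $y_1,\dots,y_{j-1}$. This proves 1).

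For 2), let $\Delta=\max_j\|R_j-R_j'\|_\infty$. By telescoping, the products in (15) for $w$ and for $w'$ differ by at most $L|u|2^{|u|+1}\Delta$. Subtracting the two versions of (15) gives
$$\Delta\le8\delta\zeta+2\Delta\sum_{k\ge1}k(4L\zeta)^k\le8\delta\zeta+\Delta/2.$$
So $\Delta\le16\delta\zeta$.

Since $R_j'\ge1/2$, each conditional $\chi^2$-divergence is at most $2\Delta^2$. By the chain rule, the Kullback divergence between $G_n$ and $G_n'$ is at most $2n\Delta^2$. Pinsker's inequality gives $\|G_n-G_n'\|_1\le2\sqrt n\,\Delta$, which proves 2). ∎
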